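\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Unequal weights stochastically enlarge the two-sided Kolmogorov-Smirnov distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The critical value of a Kolmogorov-Smirnov test based on a weighted empirical distribution function depends on the weights. It is shown to be a Schur-convex function of them, for every sample size, every level and every continuous univariate hypothesis. More generally, the probability that a weighted uniform empirical process stays between two parallel lines cannot decrease when the weights are made more equal. The proof writes the effect of a transfer between two weights as an integral of products of path probabilities. Equal weights are the unique minimizer of the critical value exactly at the levels not below $2n^{-n}$. Further consequences are that the classical Kolmogorov-Smirnov and Kuiper distances decrease stochastically in the sample size. Examples show that the comparison fails for non-parallel lines, for discontinuous distributions and in dimension two.
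\end{abstract}

\section{Introduction}\label{intro}

Weighted empirical distribution functions are a standard tool for heterogeneous data, see, e.g., Shorack and Wellner \cite{sw}. The motivation for this paper is a goodness-of-fit test of Gaigall \cite{gai}, in which the observations carry given weights. Its critical value depends on these weights, and \cite{gai} describes the dependence in the limit. Here the sample size is fixed.

\medskip
Let $X_1,\dots,X_n$ be independent real random variables with distribution functions $F_1,\dots,F_n$, let $\alpha=(\alpha_1,\dots,\alpha_n)$ be a probability vector, and let $G_n$ be a known continuous distribution function. In \cite{gai}, the hypothesis $\sum_{i=1}^n\alpha_iF_i=G_n$ is rejected at level $\varepsilon\in(0,1)$ if
\begin{equation}\label{KS}
\KS_n:=\sqrt n\sup_{x}\bigg|\sum_{i=1}^n\alpha_i\I(X_i\le x)-G_n(x)\bigg|
\end{equation}
is at least $c_{n;1-\varepsilon}(\alpha)$, the $(1-\varepsilon)$-quantile of $\KS_n$ under $F_1=\dots=F_n=G_n$. If $\sqrt n\max_i\alpha_i\to0$ and $n\sum_i\alpha_i^2\to\kappa$, this quantile tends to $\sqrt\kappa$ times the quantile of Kolmogorov's distribution. So, in the limit, spreading the weights raises the critical value. This suggests the following question.
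\begin{quote}
Is the same true for every sample size and every level? That is, can moving weight from a heavier observation to a lighter one ever increase $c_{n;1-\varepsilon}(\alpha)$?
\end{quote}
For the deviation at a single point $x$, such a transfer can increase the quantile. It turns out that for the supremum it never does.

\medskip
Section \ref{strips} states the main result, a comparison of the probabilities of staying between two parallel lines. Section \ref{tests} answers the question, determines when equal weights are the only optimal ones, and deduces that the convergence in the Glivenko-Cantelli theorem is stochastically monotone. Section \ref{examples} gives exact values and shows that the assumptions cannot be dropped. All proofs are in Section \ref{proofs}.

\medskip
The model for results of this kind is the theorem of Proschan \cite{pro}: weighted means of independent variables with a common symmetric log-concave density become more peaked when the weights become more equal. Olkin and Tong \cite{ot} give a multivariate version. The random step functions in (\ref{KS}) have neither a symmetric nor a log-concave law, so these theorems do not apply. The inequality of Marshall and Proschan \cite{mp} needs no such assumption, but it compares expectations of convex functions and does not order quantiles.

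\medskip
The closest earlier problem comes from risk theory and concerns one boundary. De Vylder and Goovaerts \cite{dg} conjectured that replacing all claims by their average does not increase the probability of ruin in finite time. Robert \cite{rob} proved this after integration over the initial reserve, and Ankirchner et al.\ \cite{abk} proved it in the diffusion limit; see also Kim et al.\ \cite{kim}. With one of the two lines removed, Theorem \ref{main} contains the conjectured inequality. No priority is claimed for that case. The subject here is the case of two boundaries, which (\ref{KS}) requires and which is not determined by the one-sided probabilities, see Section \ref{exact}.

\medskip
Two known ideas enter the proof. Lemma \ref{volume} is a version with labelled jumps of the resolvent formula of Suprun \cite{sup} and Bertoin \cite{ber}. For equal weights, generating functions of this type go back to Kemperman \cite{kem}, see also Durbin \cite{dur}. The summation by parts in Lemma \ref{transfer} is modelled on the proof of Barlow, Marshall and Proschan \cite{bmp} that convolution preserves increasing hazard rates. What is added is the reduction in Lemma \ref{two} and a way to carry out that argument for each coefficient of the generating function separately.

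\section{Comparing weights with regions given by two parallel lines}\label{strips}

Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $(0,1)$. For $\alpha\in[0,\infty)^n$, not necessarily with sum one, put
\begin{equation*}
B_\alpha(t):=\sum_{i=1}^n\alpha_i\big(\I(\xi_i\le t)-t\big),\quad t\in[0,1].
\end{equation*}
Vectors of different lengths are compared after appending zeros. Write $\alpha\prec_w\beta$ if, for every $j$, the sum of the $j$ largest entries of $\alpha$ is at most the corresponding sum for $\beta$. An equivalent condition is
\begin{equation}\label{angle}
\sum_i(\alpha_i-s)_+\le\sum_i(\beta_i-s)_+\quad\text{for all }s\ge0,
\end{equation}
see Section 4.B in \cite{moa}. Write $\alpha\prec\beta$ if, in addition, the total sums agree. A function is Schur-convex if it is non-decreasing with respect to $\prec$.

\begin{thm}\label{main}
Let $\alpha\prec_w\beta$. Then, for all $a,b,\gamma\in\R$,
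\begin{equation}\label{ineq}
P\big(a\le B_\alpha(t)-\gamma t\le b\text{ for all }t\in[0,1]\big)\ge P\big(a\le B_\beta(t)-\gamma t\le b\text{ for all }t\in[0,1]\big).
\end{equation}
\end{thm}

The result extends to bridges with exchangeable increments and no negative jumps. For a square summable sequence $\alpha$, the series defining $B_\alpha$ converges a.s.\ uniformly, see Kallenberg \cite{kal}. Let $B^\circ$ be a Brownian bridge independent of $\xi_1,\xi_2,\dots$.

\begin{cor}\label{bridge}
Let $\alpha,\beta$ be non-negative, non-increasing, square summable sequences with $\sum_{i\le j}\alpha_i\le\sum_{i\le j}\beta_i$ for all $j$, and let $0\le\rho\le\tau$. Then (\ref{ineq}) holds with $\rho B^\circ+B_\alpha$ and $\tau B^\circ+B_\beta$ in place of $B_\alpha$ and $B_\beta$.
\end{cor}

\begin{rmk}
\begin{itemize}
\item[a)] The strip need not be symmetric or horizontal. Letting $a\to-\infty$ or $b\to\infty$ gives the statement for one line.
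\item[b)] Consider a dam of finite capacity with constant release rate. Let inputs arrive at the times of a homogeneous Poisson process, with amounts independent of this process. Condition on the number and the amounts of the inputs in a fixed period. By Theorem \ref{main}, replacing these amounts by their average does not decrease the probability that the dam neither overflows nor runs dry during the period.
\end{itemize}
\end{rmk}

\section{Comparing critical values of goodness-of-fit tests}\label{tests}

Put $D^+(\alpha):=\sup_tB_\alpha(t)$ and $D^-(\alpha):=-\inf_tB_\alpha(t)$. The Kolmogorov-Smirnov distance and the distance of Kuiper \cite{kui} are
\begin{equation*}
D(\alpha):=\max\big(D^+(\alpha),D^-(\alpha)\big)\quad\text{and}\quad R(\alpha):=D^+(\alpha)+D^-(\alpha).
\end{equation*}
For the vector $\bar\alpha_n:=(\frac1n,\dots,\frac1n)$ of length $n$, write $D_n$ and $R_n$. Quantiles are lower quantiles. Since $G_n$ is continuous, $c_{n;1-\varepsilon}(\alpha)$ is the $(1-\varepsilon)$-quantile of $\sqrt nD(\alpha)$.

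\subsection{Results for a fixed sample size}

The following result answers the question of Section \ref{intro}.

\begin{cor}\label{order}
Let $\alpha\prec\beta$ be probability vectors. Then, for all $c\ge0$,
\begin{equation*}
P\big(D(\alpha)\le c\big)\ge P\big(D(\beta)\le c\big)\quad\text{and}\quad P\big(R(\alpha)\le c\big)\ge P\big(R(\beta)\le c\big).
\end{equation*}
In particular, $c_{n;1-\varepsilon}$ is Schur-convex for every $n\in\N$ and every $\varepsilon\in(0,1)$.
\end{cor}

Thus, equal weights always minimize the critical value. The next two results decide whether other weights do so as well.

\begin{thm}\label{strict}
Let $\beta$ be a probability vector of length $n$.
\begin{itemize}
\item[a)] If $\frac1{2n}<c\le1-\frac1n$ and $\beta\ne\bar\alpha_n$, then $P(D(\beta)\le c)<P(D_n\le c)$.
\item[b)] If $\frac12\le c\le1$ and $\min_i\beta_i\ge1-c$, then $P(D(\beta)\le c)=1-2(1-c)^n$.
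\end{itemize}
\end{thm}

\begin{cor}\label{unique}
Let $n\ge2$. The vector $\bar\alpha_n$ is the unique minimizer of $c_{n;1-\varepsilon}$ if and only if $\varepsilon\ge2n^{-n}$.
\end{cor}

\subsection{Results for increasing sample size}

Let $q_n$ be the $(1-\varepsilon)$-quantile of $D_n$, the half-width of Kolmogorov's exact confidence band. Its decrease in $n$ is visible in the usual tables, but no earlier proof is known to the author.

\begin{cor}\label{monotone}
For all $n\in\N$ and $c\ge0$, it holds that $P(R_n\le c)\le P(R_{n+1}\le c)$ and
\begin{equation}\label{sandwich}
P(D_n\le c)\le P(D_{n+1}\le c)\le P\Big(D_n\le\frac{n+1}{n}c\Big).
\end{equation}
The first inequality in (\ref{sandwich}) is strict for $\frac1{2n+2}<c<1$. Consequently, $\frac n{n+1}q_n\le q_{n+1}<q_n$ at every level.
\end{cor}

\begin{rmk}
A Cram\'er-von-Mises statistic is also studied in \cite{gai}. The method below does not cover it, and the Schur-convexity of its quantiles is left open.
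\end{rmk}

\section{Examples}\label{examples}

\subsection{Exact probabilities}\label{exact}

Table \ref{table} is obtained from Lemma \ref{volume}. Each row of weights majorizes the next one. The last column illustrates Theorem \ref{strict} b).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccc}
$\alpha$&$c=1/3$&$c=1/2$&$c=2/3$&$c=3/4$\\\hline
$(1,0,0)$&$0$&$0$&$1/3$&$1/2$\\
$(\frac23,\frac13,0)$&$0$&$1/3$&$7/9$&$7/8$\\
$(\frac12,\frac12,0)$&$1/18$&$1/2$&$7/9$&$7/8$\\
$(\frac12,\frac14,\frac14)$&$13/108$&$5/8$&$49/54$&$31/32$\\
$(\frac13,\frac13,\frac13)$&$2/9$&$2/3$&$25/27$&$31/32$
\end{tabular}
\caption{\label{table}Values of $P(D(\alpha)\le c)$.}
\end{table}

For both $(\frac12,\frac12)$ and $(\frac23,\frac13)$, direct integration gives $P(D^+\le\frac13)=P(D^-\le\frac13)=\frac49$, while the two-sided probabilities differ. Hence $P(\min(D^+,D^-)\le\frac13)$ is $\frac56$ for the equal weights and $\frac89$ for the unequal ones. So the comparison fails for the minimum of $D^+$ and $D^-$. In particular, Theorem \ref{main} does not come from a coupling that orders both one-sided distances.

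\subsection{Non-parallel lines}

Consider the event that $-\frac15\le B_\alpha(t)\le t$ for all $t\in[0,1]$. For $\alpha=(\frac12,\frac12)$, the first jump would have to occur at a time that is at most $\frac15$ and at least $\frac14$. So the probability is zero. For $\alpha=(\frac13,\frac23)$, the event occurs whenever $\xi_1\in[\frac16,\frac15]$ and $\xi_2\in[\frac12,\frac8{15}]$.

\subsection{A discontinuous distribution}

Let $G_n$ put mass $\frac12$ on each of $0$ and $1$. The supremum in (\ref{KS}) is then $|\sum_i\alpha_iX_i-\frac12|$. It vanishes with probability $\frac12$ for $\alpha=(\frac12,\frac12,0)$, and it is at least $\frac16$ for $\alpha=\bar\alpha_3$.

\subsection{Dimension two}

The test in \cite{gai} is also defined for random vectors. Let $X_i=(\xi_i,\frac14-\xi_i)$ if $\xi_i\le\frac14$, and $X_i=(\xi_i,\xi_i)$ otherwise. The distribution function $G_n$ of $X_i$ has uniform marginals, so it is uniformly continuous. In terms of $\xi_i$, the non-empty traces of lower orthants are the intervals $[0,t]$ and the closed subintervals of $[0,\frac14]$. Consider the event that the supremum in (\ref{KS}) is at most $0.4$, up to null sets.

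For $\alpha=(0.5,0.5)$, it requires one $\xi_i$ in $[0.25,0.4]$ and the other in $[0.6,0.9]$. Its probability is $0.09$. For $\alpha=(0.4,0.6)$, it is the event
\begin{equation*}
(\xi_1,\xi_2)\in\big([0,0.4]\times[0.6,0.8]\big)\cup\big([0.6,1]\times[0.25,0.4]\big),
\end{equation*}
of probability $0.14$. Thus, Corollary \ref{order} does not extend to dimension two.

\section{Proofs}\label{proofs}

Let $N$ be a finite set with weights $\alpha_i\ge0$, $i\in N$. Let $\mathcal A_N$ be the commutative real algebra generated by symbols $x_i$, $i\in N$, subject to $x_i^2=0$. It has the basis $x^S:=\prod_{i\in S}x_i$, $S\subseteq N$. An element with non-zero constant term is invertible. Write $f\succeq0$ if all coefficients of $f$ are non-negative. This property is preserved by sums, products and integrals, which are taken coefficientwise.

Put $\alpha(S):=\sum_{i\in S}\alpha_i$ and, with the convention $s_+^0:=\I(s\ge0)$,
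\begin{equation*}
W(s):=\sum_{S\subseteq N}(-1)^{|S|}\big(s-\alpha(S)\big)_+^{|S|}x^S,\quad s\in\R.
\end{equation*}
Then $W(s)=0$ for $s<0$, $W(0)=1$, and $W(s)$ has constant term one for $s\ge0$. Define
\begin{equation*}
\Gamma_L(y,z):=\frac{W(L-y)W(z)}{W(L)}-W(z-y),\quad L\ge0,\ y\ge0,\ z\le L.
\end{equation*}
This vanishes if $y>L$ or $z<0$.

For $y,z\in[0,L]$ and $\emptyset\ne S\subseteq N$, put $T:=y+\alpha(S)-z$. Let $m_S(y,z)$ be the Lebesgue measure of the set of all $(t_i)_{i\in S}\in(0,T)^S$ such that
\begin{equation}\label{path}
0\le y+\sum_{i\in S}\alpha_i\I(t_i\le t)-t\le L\quad\text{for all }t\in[0,T].
\end{equation}
The path in (\ref{path}) leads from $y$ to $z$. Put $m_\emptyset(y,z):=\I(z<y)$. For every $S$, put $m_S(y,z):=0$ if $T\le0$ or $z<0$.

\begin{lem}\label{volume}
For $y,z\in[0,L]$, it holds that $\Gamma_L(y,z)=\sum_{S\subseteq N}m_S(y,z)x^S$. Hence $\Gamma_L(y,z)\succeq0$ wherever it is defined, and
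\begin{equation}\label{ratio}
\frac{W(r)W(s)}{W(L)}\succeq0\quad\text{for }r,s\ge0,\ r+s\le L.
\end{equation}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{volume}]
Let $S\ne\emptyset$. Split the paths according to the index $i$ of the last jump and the level $r\in[z,L]$ just after it. This jump occurs at time $y+\alpha(S\setminus\{i\})-(r-\alpha_i)$, and before it the path leads from $y$ to $r-\alpha_i$. Therefore,
\begin{equation}\label{rec}
m_S(y,z)=\sum_{i\in S}\int_z^Lm_{S\setminus\{i\}}(y,r-\alpha_i)\dd r.
\end{equation}
On the other hand, comparison of coefficients gives
\begin{equation*}
W(s)=\I(s\ge0)-\sum_{i\in N}x_i\int_{-\infty}^sW(r-\alpha_i)\dd r.
\end{equation*}
Since $\Gamma_L(y,L)=0$, it follows that
\begin{equation*}
\Gamma_L(y,z)=\Gamma_L(y,z)-\Gamma_L(y,L)=\I(z<y)+\sum_{i\in N}x_i\int_z^L\Gamma_L(y,r-\alpha_i)\dd r.
\end{equation*}
So the coefficients of $\Gamma_L$ satisfy (\ref{rec}), vanish for $z<0$, and agree with $m_S$ for $S=\emptyset$. Induction on $|S|$ proves the first statement. The element in (\ref{ratio}) equals $\Gamma_L(L-r,s)+W(r+s-L)$, and the last term is $0$ or $1$.
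\end{proof}

Now fix $L\ge0$. For $h\in[0,L]$, put
\begin{equation*}
\theta_h:=\frac{W(L-h)}{W(L)},\qquad K_h(z):=\theta_hW(z)-W(z-h),\quad z\in\R.
\end{equation*}
Then $\theta_h\succeq0$ by (\ref{ratio}), and $K_h(z)=\Gamma_L(h,z)$ for $z\le L$. For $d\ge0$ and functions $f,g:\R\to\mathcal A_N$, write
\begin{equation*}
[f,g]_d(y,z):=f(y)g(z-d)-f(y-d)g(z).
\end{equation*}

\begin{lem}\label{det}
Let $0\le y\le z\le L$, $d\ge0$ and $h\in[0,L]$. Then
\begin{equation*}
[W,W]_d(y,z)=W(z)\Gamma_z(d,y)\quad\text{and}\quad[W,K_h]_d(y,z)=W(y)Q_{h,d}(y,z),
\end{equation*}
where
\begin{equation}\label{Q}
Q_{h,d}(y,z):=\Gamma_z(h,z-d)+\frac{1}{W(y)}\Gamma_L(h,z)\Gamma_z(d,y).
\end{equation}
Both terms in (\ref{Q}) are $\succeq0$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{det}]
The first identity is the definition of $\Gamma_z(d,y)$. For the second one, write
\begin{equation*}
[W,K_h]_d(y,z)=W(y)\bigg(K_h(z-d)-K_h(z)\frac{W(z-d)}{W(z)}\bigg)+K_h(z)\Gamma_z(d,y).
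\end{equation*}
In the large parentheses, the terms containing $\theta_h$ cancel, and $\Gamma_z(h,z-d)$ remains. Non-negativity follows from Lemma \ref{volume}, since (\ref{ratio}) with $r=s=0$ gives $1/W(y)\succeq0$.
\end{proof}

From here on, $n\ge2$, and $W$, $\Gamma$, $K$, $Q$ and $\theta$ refer to $N=\{3,\dots,n\}$. Let $\widetilde W$ and $\widetilde\Gamma$ refer to $\{1,\dots,n\}$, with $\alpha_1=u$ and $\alpha_2=v$. For $h,k\in[0,L]$, define
\begin{equation*}
C_h(u):=\int_\R K_h(y)W(L-u-y)\dd y,\qquad\Psi(u,v):=\frac{C_h(u)C_k(v)+C_k(u)C_h(v)}{W(L)}.
\end{equation*}

\begin{lem}\label{two}
Regard $\widetilde\Gamma_L(h,L-k)$ as a polynomial in $x_1,x_2$ over $\mathcal A_N$. Its coefficient of $x_1x_2$ is the sum of $\Psi(u,v)$ and a term that depends on $(u,v)$ only through $u+v$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{two}]
For $j=1,2$, put $V_j(s):=\sum_{S\subseteq N}(-1)^{|S|}(s-\alpha(S))_+^{|S|+j}x^S$. Then
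\begin{equation}\label{expand}
\widetilde W(s)=W(s)-x_1V_1(s-u)-x_2V_1(s-v)+x_1x_2V_2(s-u-v).
\end{equation}
Moreover, $V_1(s)=\int_\R W(y)W(s-y)\dd y$. This follows from the beta integral and the identity
\begin{equation*}
\sum_{S'\subseteq S}\frac{|S'|!\,(|S|-|S'|)!}{(|S|+1)!}=1.
\end{equation*}
Hence $C_h(u)=\theta_hV_1(L-u)-V_1(L-h-u)$. By (\ref{expand}),
\begin{equation*}
E_h:=\widetilde W(L-h)-\theta_h\widetilde W(L)=x_1C_h(u)+x_2C_h(v)+x_1x_2Z_h,
\end{equation*}
where $Z_h$ depends on $(u,v)$ only through $u+v$. Now,
\begin{equation*}
\widetilde\Gamma_L(h,L-k)=\theta_h\theta_k\widetilde W(L)+\theta_hE_k+\theta_kE_h-\widetilde W(L-h-k)+\frac{E_hE_k}{\widetilde W(L)}.
\end{equation*}
In the first four terms, the coefficient of $x_1x_2$ depends only on $u+v$. Since $x_1^2=x_2^2=0$, the last term equals $x_1x_2\Psi(u,v)$.
\end{proof}

The following lemma is the main step. It gives the effect of a transfer between two weights as a non-negative expression.

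\begin{lem}\label{transfer}
Let $u,d,e\ge0$ and $\ell:=L-u$. Then
\begin{equation}\label{Delta}
\Delta:=\Psi(u+d,u+e)-\Psi(u,u+d+e)=\theta_hH_{h,k}+\theta_kH_{k,h},
\end{equation}
where
\begin{equation*}
H_{h,k}:=\iint_{0\le y<z\le\ell}Q_{k,d}(y,z)M_h(y,z)\dd y\dd z
\end{equation*}
and
\begin{equation}\label{M}
M_h(y,z):=\begin{cases}\dfrac{W(y)W(\ell-y)}{W(L)}\,\Gamma_{\ell-y}(e,\ell-z),&z-y\le h,\\[3mm]\dfrac{W(y)W(\ell-z)}{W(L-h)}\,Q_{h,e}(\ell-z,\ell-y),&z-y>h.\end{cases}
\end{equation}
Moreover, $M_h(y,z)\succeq0$, $H_{h,k}\succeq0$ and $\Delta\succeq0$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{transfer}]
Put
\begin{equation*}
A(y,z):=[W,W]_e(\ell-z,\ell-y)=W(\ell-y-e)W(\ell-z)-W(\ell-y)W(\ell-z-e).
\end{equation*}
This vanishes if $y>\ell$ or $z>\ell$. The brackets $[K_h,K_k]_d(y,z)$ and $[W,K_k]_d(y,z)$ vanish if $y<0$ or $z<0$. So all integrands below are bounded and have bounded support. For $d'\in\{0,d\}$ and $e'\in\{0,e\}$, a shift gives
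\begin{equation*}
C_h(u+d'+e')=\int_\R K_h(y-d')W(\ell-y-e')\dd y.
\end{equation*}
Multiplying out the four terms therefore shows that
\begin{equation*}
W(L)\Delta=\iint_{\R^2}A(y,z)[K_h,K_k]_d(y,z)\dd y\dd z.
\end{equation*}
Since $A(z,y)=-A(y,z)$ and $[K_h,K_k]_d(z,y)=-[K_k,K_h]_d(y,z)$, it follows that
\begin{equation*}
W(L)\Delta=J_{h,k}+J_{k,h},\qquad J_{h,k}:=\iint_{y<z}A(y,z)[K_h,K_k]_d(y,z)\dd y\dd z.
\end{equation*}
By the definition of $K_h$,
\begin{equation*}
[K_h,K_k]_d(y,z)=\theta_h[W,K_k]_d(y,z)-[W,K_k]_d(y-h,z).
\end{equation*}
Insert this into $J_{h,k}$ and replace $y$ by $y+h$ in the second term. This yields
\begin{equation}\label{parts}
J_{h,k}=\iint_{0\le y<z\le\ell}[W,K_k]_d(y,z)\Big(\theta_hA(y,z)-\I(z-y>h)A(y+h,z)\Big)\dd y\dd z.
\end{equation}
On this domain, Lemma \ref{det} applies to both pairs $(y,z)$ and $(\ell-z,\ell-y)$. The first factor in (\ref{parts}) is $W(y)Q_{k,d}(y,z)$. For $z-y\le h$, the second factor is
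\begin{equation*}
\theta_hA(y,z)=\theta_hW(\ell-y)\Gamma_{\ell-y}(e,\ell-z).
\end{equation*}
For $z-y>h$, it is
\begin{equation*}
[W,K_h]_e(\ell-z,\ell-y)=W(\ell-z)Q_{h,e}(\ell-z,\ell-y).
\end{equation*}
Using $1/W(L)=\theta_h/W(L-h)$ in the second case gives $J_{h,k}/W(L)=\theta_hH_{h,k}$. This proves (\ref{Delta}).

The quotients in (\ref{M}) are $\succeq0$ by (\ref{ratio}). Indeed, $y+(\ell-y)\le L$ in the first case, and $y+(\ell-z)\le L-h$ in the second case. All remaining factors are $\succeq0$ by Lemmas \ref{volume} and \ref{det}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
After appending zeros, both vectors have the same length $n\ge2$. First let $\alpha\prec\beta$, with common sum $\sigma$. Put
\begin{equation*}
L:=b-a,\quad h:=-a,\quad k:=b+\gamma,\quad T:=\sigma+\gamma.
\end{equation*}
The event on the left of (\ref{ineq}) says that the path $t\mapsto h+\sum_i\alpha_i\I(\xi_i\le t)-Tt$, which leads from $h$ to $L-k$, stays in $[0,L]$. Both probabilities vanish unless $0\le h,k\le L$, so assume this. If $T\le0$, the path is monotone and both probabilities are one. If $T>0$, rescale time by the factor $T$. By Lemma \ref{volume}, the probability is $T^{-n}$ times the coefficient of $x_1\cdots x_n$ in $\widetilde\Gamma_L(h,L-k)$.

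By the lemma of Hardy, Littlewood and P\'olya, Lemma 2.B.1 in \cite{moa}, $\alpha$ is obtained from $\beta$ in finitely many steps, each of which replaces two entries $(u,u+d+e)$ by $(u+d,u+e)$, with $u,d,e\ge0$. The probability is symmetric in the weights, so these may be taken as the first two entries. By Lemma \ref{two}, such a step changes the probability by $T^{-n}$ times the coefficient of $x^N$ in $\Delta$. This is non-negative by Lemma \ref{transfer}.

Now let $\alpha\prec_w\beta$ with $\delta:=\sum_i\beta_i-\sum_i\alpha_i>0$. For $j\ge n$, obtain $\alpha^{(j)}$ from $\alpha$ by appending $j$ entries $\delta/j$. Then $\alpha^{(j)}\prec\beta$. Indeed, (\ref{angle}) is inherited for $s\ge\delta/j$, and for $0\le s<\delta/j$,
\begin{equation*}
\sum_i(\alpha_i^{(j)}-s)_+\le\sum_i\beta_i-js\le\sum_i\beta_i-ns\le\sum_i(\beta_i-s)_+.
\end{equation*}
So (\ref{ineq}) holds for $\alpha^{(j)}$. By the Glivenko-Cantelli theorem, $B_{\alpha^{(j)}}\to B_\alpha$ uniformly a.s. Since the strip is closed, Fatou's lemma shows that the probability for $\alpha$ is at least the upper limit of the probabilities for $\alpha^{(j)}$.
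\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{bridge}]
Let $\alpha^{(j)}$ consist of $\alpha_1,\dots,\alpha_j$ and $j$ entries $\rho/\sqrt j$. Define $\beta^{(j)}$ in the same way from $\beta$ and $\tau$. By (\ref{angle}), $\alpha^{(j)}\prec_w\beta^{(j)}$. By Donsker's theorem and the uniform convergence of the series, the infimum and supremum of $B_{\alpha^{(j)}}(t)-\gamma t$ converge jointly in distribution to those of $\rho B^\circ(t)+B_\alpha(t)-\gamma t$. The same holds for $\beta$ and $\tau$. Apply Theorem \ref{main} with $a-\eta$ and $b+\eta$, where $\eta>0$. By the portmanteau theorem, the probability for $\tau B^\circ+B_\beta$ and $[a,b]$ is at most that for $\rho B^\circ+B_\alpha$ and $[a-\eta,b+\eta]$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{order}]
For $D$, apply Theorem \ref{main} with $a=-c$, $b=c$ and $\gamma=0$. For $R$, extend $B_\alpha$ with period one. By rotation invariance of the uniform distribution, $B_\alpha(s+\cdot)-B_\alpha(s)$ has the law of $B_\alpha$ for every $s$. Integration over $s\in[0,1)$ gives, for $\delta>0$,
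\begin{equation*}
P\big(D^-(\alpha)\le\delta,\,D^+(\alpha)\le c\big)=\E(\Lambda_\delta),\quad\Lambda_\delta:=\int_0^1\I\big(\sup B_\alpha-c\le B_\alpha(s)\le\inf B_\alpha+\delta\big)\dd s.
\end{equation*}
On the circle, the path consists of at most $n$ pieces of slope $-1$. Hence $\Lambda_\delta\le n\delta$. The lower ends of these pieces a.s.\ have distinct heights. So, for small $\delta$, the set where $B_\alpha\le\inf B_\alpha+\delta$ is an arc of length $\delta$. If $R(\alpha)\le c$, the other constraint holds everywhere. If $R(\alpha)>c+\delta$, the two constraints are incompatible. Thus $\Lambda_\delta/\delta\to\I(R(\alpha)\le c)$ a.s., and dominated convergence gives
\begin{equation*}
P\big(R(\alpha)\le c\big)=\lim_{\delta\downarrow0}\frac1\delta P\big(D^-(\alpha)\le\delta,\,D^+(\alpha)\le c\big).
\end{equation*}
Apply Theorem \ref{main} with $a=-\delta$, $b=c$ and $\gamma=0$.
\end{proof}

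\begin{proof}[\bf Proof of Theorem \ref{strict}]
a) Since $\beta\ne\bar\alpha_n$, the sum of the $j$ largest entries of $\beta$ exceeds $j/n$ for $1\le j<n$. Hence there is a $d\in(0,\frac1n)$ with
\begin{equation*}
\Big(\frac1n-d,\frac1n+d,\frac1n,\dots,\frac1n\Big)\prec\beta.
\end{equation*}
By Corollary \ref{order}, it suffices to treat the vector on the left. Take $\alpha_i=\frac1n$ for $i\in N$, and
\begin{equation*}
L=2c,\quad h=k=c,\quad u=\frac1n-d,\quad e=d,\quad\ell=2c-\frac1n+d.
\end{equation*}
It has to be shown that $x^N$ has a positive coefficient in $\Delta=2\theta_cH_{c,c}$.

First, for $S\ne\emptyset$, the coefficient of $x^S$ in $\Gamma_{L'}(y,z)$ is positive if
\begin{equation}\label{feasible}
L'>\frac1n,\quad0<y\le L',\quad0\le z<L',\quad T:=y+\frac{|S|}n-z>0.
\end{equation}
Indeed, the path stays in $[0,L']$ if the $i$-th smallest jump time lies in
\begin{equation*}
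\Big[y+\frac in-L',\,y+\frac{i-1}n\Big]\cap(0,T),\quad i=1,\dots,|S|.
\end{equation*}
These intervals have positive lengths, and their endpoints are non-decreasing in $i$. So sorting a point of their Cartesian product gives another point of the product, and the coefficient is at least the product of the lengths.

In particular, all coefficients of $\theta_c=\Gamma_{2c}(c,0)$ are positive. Since $H_{c,c}\succeq0$, it remains to show that $H_{c,c}\ne0$, or equivalently that $\Delta\ne0$.

Let $c\le\frac1n$, and put $r:=2c-\frac1n\in(0,c]$. The constant term of $C_c(s)$ is $\min(c,(2c-s)_+)$. So the constant term of $\Delta$ is at least $2r^2-2(r+d)(r-d)_+>0$.

Let $\frac1n<c\le1-\frac1n$, so that $n\ge3$. Consider the non-empty open triangle of all $(y,z)$ with
\begin{equation*}
y>c-\frac1n,\qquad y+c<z<\ell.
\end{equation*}
There the second case of (\ref{M}) applies, and $c<\ell-y<c+d$. Hence $\Gamma_{\ell-y}(c,\ell-y-d)$ has constant term one. By (\ref{Q}), $M_c(y,z)$ has a positive constant term. Furthermore,
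\begin{equation*}
z>c>\frac1n\quad\text{and}\quad0<z-d<2c-\frac1n\le c+\frac{n-2}n.
\end{equation*}
By (\ref{feasible}), $x^N$ has a positive coefficient in $\Gamma_z(c,z-d)$, and therefore in $Q_{c,d}(y,z)$. So $x^N$ has a positive coefficient in the integrand of $H_{c,c}$ on the whole triangle, and $H_{c,c}\ne0$.

\medskip
b) Every proper subset of the observations has total weight at most $c$. So $D^+(\beta)>c$ if and only if $\max_i\xi_i<1-c$. In the same way, $D^-(\beta)>c$ if and only if $\min_i\xi_i>c$. These events are disjoint because $c\ge\frac12$, and each has probability $(1-c)^n$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{unique}]
The variable $D_n$ equals one of the finitely many variables $|\xi_i-j/n|$, so its law has no atoms. Also, $D_n\ge\frac1{2n}$. Hence $P(D_n\le q_n)=1-\varepsilon$ and $\frac1{2n}<q_n<1$. By Theorem \ref{strict} b), $q_n\le1-\frac1n$ if and only if $\varepsilon\ge2n^{-n}$.

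In that case, Theorem \ref{strict} a) gives $P(D(\beta)\le q_n)<1-\varepsilon$ for every $\beta\ne\bar\alpha_n$. So the quantile of $D(\beta)$ exceeds $q_n$. Otherwise, there is a $\beta\ne\bar\alpha_n$ with $\min_i\beta_i\ge1-q_n$. By Theorem \ref{strict} b), $P(D(\beta)\le q_n)=1-\varepsilon$, so $\beta$ is a further minimizer.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{monotone}]
Note that $\frac n{n+1}\bar\alpha_n\prec_w\bar\alpha_{n+1}\prec(\bar\alpha_n,0)$. The non-strict inequalities follow from Theorem \ref{main} and Corollary \ref{order}. For $\frac1{2n+2}<c\le\frac n{n+1}$, strictness follows from Theorem \ref{strict} a), applied with $n+1$ and $\beta=(\bar\alpha_n,0)$. For $\frac n{n+1}<c<1$, it follows from Theorem \ref{strict} b). Finally, $c=q_{n+1}$ lies in $(\frac1{2n+2},1)$ and satisfies $P(D_{n+1}\le c)=1-\varepsilon$. Thus
\begin{equation*}
P(D_n\le q_{n+1})<1-\varepsilon\le P\Big(D_n\le\frac{n+1}nq_{n+1}\Big),
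\end{equation*}
which gives the statement on the quantiles.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abk} S.~Ankirchner, C.~Blanchet-Scalliet and N.~Kazi-Tani. The De Vylder-Goovaerts conjecture holds within the diffusion limit. \emph{J. Appl. Probab.} 56, 2019.

\bibitem{bmp} R.~E.~Barlow, A.~W.~Marshall and F.~Proschan. Properties of probability distributions with monotone hazard rate. \emph{Ann. Math. Statist.} 34:375--389, 1963.

\bibitem{ber} J.~Bertoin. Exponential decay and ergodicity of completely asymmetric L\'evy processes in a finite interval. \emph{Ann. Appl. Probab.} 7:156--169, 1997.

\bibitem{dg} F.~De Vylder and M.~Goovaerts. Homogeneous risk models with equalized claim amounts. \emph{Insurance Math. Econom.} 26:223--238, 2000.

\bibitem{dur} J.~Durbin. The probability that the sample distribution function lies between two parallel straight lines. \emph{Ann. Math. Statist.} 39:398--411, 1968.

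\bibitem{gai} D.~Gaigall. Testing hypotheses about mixture distributions using not identically distributed data. arXiv:1602.06383, 2016.

\bibitem{kal} O.~Kallenberg. Canonical representations and convergence criteria for processes with interchangeable increments. \emph{Z. Wahrsch. Verw. Gebiete} 27:23--36, 1973.

\bibitem{kem} J.~H.~B.~Kemperman. \emph{The Passage Problem for a Stationary Markov Chain}. University of Chicago Press, 1961.

\bibitem{kim} B.~Kim, J.~Kim and J.~Kim. De Vylder and Goovaerts' conjecture on homogeneous risk models with equalized claim amounts. \emph{Insurance Math. Econom.} 101, 2021.

\bibitem{kui} N.~H.~Kuiper. Tests concerning random points on a circle. \emph{Nederl. Akad. Wetensch. Proc. Ser. A} 63:38--47, 1960.

\bibitem{moa} A.~W.~Marshall, I.~Olkin and B.~C.~Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Second edition, Springer, 2011.

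\bibitem{mp} A.~W.~Marshall and F.~Proschan. An inequality for convex functions involving majorization. \emph{J. Math. Anal. Appl.} 12:87--90, 1965.

\bibitem{ot} I.~Olkin and Y.~L.~Tong. Peakedness in multivariate distributions. In \emph{Statistical Decision Theory and Related Topics IV}, Vol.~2, 373--383. Springer, 1988.

\bibitem{pro} F.~Proschan. Peakedness of distributions of convex combinations. \emph{Ann. Math. Statist.} 36:1703--1706, 1965.

\bibitem{rob} C.~Y.~Robert. On the De Vylder and Goovaerts conjecture about ruin for equalized claims. \emph{J. Appl. Probab.} 51:874--879, 2014.

\bibitem{sw} G.~R.~Shorack and J.~A.~Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.

\bibitem{sup} V.~N.~Suprun. Problem of destruction and resolvent of a terminating process with independent increments. \emph{Ukrainian Math. J.} 28, 1976.

\end{thebibliography}

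\end{document}
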